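# High-Accuracy Methods for Pricing Problems under Nested Logit Models with Price Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately prices can be optimized when customers follow the nested logit model and every price is confined to its own interval. We assume $b$-bit rational data, positive product-specific price sensitivities and dissimilarity parameters in $(0,1]$. For $m$ nests of $n$ products, we come within a factor $1+\rho$ of the optimal expected revenue in $mn\,(b+\log(2mn/\rho))^{O(1)}$ bit operations, whether the assortment is fixed or chosen together with the prices. The best earlier guarantee known to us uses linear programs whose size grows like $1/\rho$. We then consider deeper trees of nests in which customers can leave only at the root. At every fixed depth, the joint assortment and pricing problem remains solvable in time polynomial in the input length and $\log(1/\rho)$, even with a cardinality limit in each nest. So does the fixed-assortment problem if prices have only lower bounds. With a fixed assortment and both bounds, no such algorithm exists at depth three unless P = NP.

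## 1 Introduction

A seller who raises one price sends some customers to other products and others out of the store. The nested logit model describes this substitution by grouping similar products into nests. Sellers also face floors and ceilings on their prices. These bounds can create several local optima, so first order conditions no longer identify the best prices.

Rayfield, Rusmevichientong and Topaloglu (2015) study two problems in this setting. In the *pricing problem*, every product must be offered. In the *joint problem*, the seller also selects the assortment. For the pricing problem, they obtain a $(1+\rho)$-approximate solution from a linear program with
$$O\big(mn+mn\log(n\sigma)/\log(1+\rho)\big)$$
constraints, where $\sigma$ is the largest ratio of attainable preference weights within a nest. The joint problem needs $n$ times as many constraints. Each further digit of accuracy thus costs a factor of ten, and $\log\sigma$ can be exponential in the input length. In this paper, we remove both sources of exponential growth, and we determine how far this is possible when nests contain subnests.

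**Main Results and Contributions.** Price sensitivities are positive and dissimilarity parameters lie in $(0,1]$ throughout. Let $b$ bound the bit length of each rational parameter, let $\nu$ be the number of nodes in the tree of nests and products, and put $\Lambda=b+\log_2(\nu/\rho)$.

First, we solve both problems of Rayfield et al. (2015) to a factor $1+\rho$ in $mn\Lambda^{O(1)}$ bit operations (Theorem 5). The dependence on accuracy falls from $1/\rho$ to a power of $\log(1/\rho)$, and the factor $\log\sigma$ is replaced by a power of $b$. The total work is nearly linear in the number of products.

Second, for trees of depth $d$ with the no-purchase option only at the root, we solve the joint problem to a factor $1+\rho$ in time $(\nu\Lambda)^{O(d)}$ (Theorem 9). Each nest may carry a cardinality limit. The same bound holds for the pricing problem without price upper bounds (Corollary 10).

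Third, for the pricing problem with both bounds at depth three, time polynomial in the input length and $\log(1/\rho)$ is impossible unless P = NP (Theorem 11). Thus, at high accuracy, the joint problem is tractable at every fixed depth, while the pricing problem is tractable only up to depth two, which is the standard model.

**Related Literature.** Without price bounds, Li and Huh (2011) and Gallego and Wang (2014) reduce nested logit pricing to a scalar search, which is unimodal under conditions on the sensitivities. Huh and Li (2015) extend this structure to deeper trees, and Li et al. (2015) give an iteration that converges to a stationary point. Chen and Jiang (2019, 2020) give approximation methods for capacitated assortment and price optimization. Ke et al. (2025) reduce constrained logit problems to one variable through an efficient frontier.

Pham and Mai (2026a) treat generalized nested logit models by branch-and-cut and piecewise linear approximation. Pham and Mai (2026b) allow linear constraints that couple prices. Under regularity assumptions, their branch-and-bound method needs $O((C/\varepsilon)^{m+1})$ nodes for additive error $\varepsilon$, where $C$ depends on the instance. We do not cover such constraints. For price bounds, we know of no earlier method with running time polynomial in $\log(1/\rho)$.

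Several of our ingredients are borrowed. The description of optimal decisions by one scalar per nest comes from Gallego and Wang (2014), Gallego and Topaloglu (2014) and Rayfield et al. (2015), and Li et al. (2015) pass such scalars down a tree. Merging truncated expansions along a hierarchy follows the fast multipole method of Greengard and Rokhlin (1987). Geometric subdivision near the singularities of an algebraic function is as in Yomdin (2008). Divide and conquer on monotone maximizers is classical; see Aggarwal et al. (1987). Our hardness proof builds on the Partition reductions of Davis et al. (2014) for assortment problems. Its new element is a subnest in which a continuous price acts as a binary decision.

**Organization.** Section 2 states the problems and Section 3 reduces each nest to a curve. Section 4 identifies a subroutine that suffices for a performance guarantee, and Section 5 constructs it. Sections 6 and 7 treat the joint and pricing problems on deeper trees. Section 8 concludes, and Appendix A contains two deferred proofs.

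## 2 Problem Formulation

There are $m$ nests with $n$ products each. If product $j$ of nest $i$ is offered, it has a price $p_{ij}\in[l_{ij},u_{ij}]$ and a preference weight $w_{ij}=\exp(\alpha_{ij}-\beta_{ij}p_{ij})$. Here $0\le l_{ij}\le u_{ij}<\infty$ and $\beta_{ij}>0$. Nest $i$ has a dissimilarity parameter $\gamma_i\in(0,1]$ and a no-purchase weight $w_{i0}\ge0$. A *decision* for the nest is an assortment $S_i$ with feasible prices. It determines
$$W_i=\mathbf 1(S_i\ne\emptyset)\,w_{i0}+\sum_{j\in S_i}w_{ij},\qquad T_i=\sum_{j\in S_i}p_{ij}w_{ij},\qquad V_i=W_i^{\gamma_i},\qquad R_i=\frac{T_i}{W_i},$$
with $0/0=0$. The expected revenue is
$$\Pi=\frac{\sum_iV_iR_i}{1+\sum_iV_i}.\tag{1}$$
In the pricing problem, $S_i$ contains all products of the nest. In the joint problem, it is arbitrary. We write $Z^*$ for the optimal value and, given $\rho\in(0,1]$, seek a solution with $(1+\rho)\Pi\ge Z^*$. We assume that some $u_{ij}$ is positive, since otherwise $Z^*=0$.

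All parameters are ratios of integers of absolute value at most $U=2^b$, with $b\ge1$. In this model $\nu=1+m+mn$. Time means bit operations, and all implied constants are absolute.

Weights can be extremely large or small, so we store them in floating point with exponents of $O(\Lambda)$ bits. By factoring the largest term out of each sum, we can evaluate $W_i$, $T_i$, $V_i$ and $\Pi$ to relative error $2^{-O(\Lambda)}$ in time $\Lambda^{O(1)}$ per product.

We use three published facts.

- **(F1)** The upper envelope of $r$ line segments can be computed with $O(r\log 2r)$ arithmetic operations, and hence has $O(r\log 2r)$ pieces (Hershberger 1989).
- **(F2)** The real roots of a nonzero rational polynomial can be isolated and approximated within $2^{-k}$ in time polynomial in $k$, the degree and the coefficient length (Basu et al. 2006).
- **(F3)** For first order formulas over the reals with a fixed number of variables, decision and quantifier elimination take time polynomial in the size of the formula. Size counts its length, degrees and coefficient lengths (Collins 1975; Basu et al. 2006).

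## 3 Fixed Point Representation

In this section, we confine the search in each nest to a curve. By (1), every solution satisfies $\sum_iV_i(R_i-Z^*)\le Z^*$, with equality exactly when it is optimal. Therefore
$$Z^*=\sum_i\max V_i(R_i-Z^*),\tag{2}$$
and any choice of maximizers in (2) is an optimal solution.

We fix a nest and drop its index. Put $\eta_j=1/\beta_j$ and
$$p_j(\lambda)=\min\{\max\{\lambda+\eta_j,\,l_j\},\,u_j\}.$$
This price maximizes $w_j(p_j-\lambda)$ over $[l_j,u_j]$, and the maximum is positive exactly when $u_j>\lambda$. Let $x(\lambda)$ be the decision with prices $p_j(\lambda)$ that offers all products in the pricing problem and $\{j:u_j>\lambda\}$ in the joint problem.

For $\gamma<1$, let $C_\gamma=\gamma^{-\gamma}(1-\gamma)^{\gamma-1}$. Applying the weighted arithmetic-geometric mean inequality to $(R-\lambda)/\gamma$ and $(\lambda-z)/(1-\gamma)$ gives
$$W^\gamma(R-z)\ \ge\ C_\gamma\,[W(R-\lambda)]^\gamma(\lambda-z)^{1-\gamma}\qquad(z\le\lambda\le R).\tag{3}$$
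For $W>0$, equality holds exactly when $\lambda=\gamma z+(1-\gamma)R$. The next proposition is essentially known, and we prove it for completeness.

**Proposition 1 (One Scalar per Nest).** *Both problems have an optimal solution in which each nest $i$ uses $x_i(\lambda_i)$ for some $\lambda_i\in[0,U]$.*

*Proof.* Take a maximizer in (2), with values $W^*$ and $R^*$, and put $\lambda=\gamma Z^*+(1-\gamma)R^*\in[0,U]$.

In the pricing problem, the derivative of $V(R-Z^*)$ in $p_j$ at this maximizer is $(W^*)^{\gamma-1}\beta_jw_j(\lambda+\eta_j-p_j)$. Optimality over $[l_j,u_j]$ forces $p_j=p_j(\lambda)$.

In the joint problem, if the maximum is zero, the empty decision $x(U)$ attains it. Otherwise $W^*(R^*-\lambda)>0$. The decision $x(\lambda)$ maximizes $\sum_{j\in S}w_j(p_j-\lambda)$, so it is nonempty and satisfies $W(R-\lambda)\ge W^*(R^*-\lambda)$. If $\gamma=1$, it is therefore a maximizer in (2). If $\gamma<1$, the same follows from (3), which is an equality for $(W^*,R^*)$. □

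## 4 Approximation Framework

The objective in (2) need not be unimodal along the curve, and it is a difference of two numbers that may nearly cancel. We therefore measure errors against their sum. For a target revenue $z>0$, write
$$h=V(R-z),\qquad \mu=V(R+z).$$
A feasible decision $\hat x$ is a *$\theta$-response to $z$* if
$$h(\hat x)+\theta\mu(\hat x)\ \ge\ h(x(\lambda))-\theta\mu(x(\lambda))\qquad\text{for all }\lambda\in[0,U].\tag{4}$$

**Proposition 2 (Sufficiency of Responses).** *Let $\delta$ be a power of two in $(\rho/20,\rho/10]$ and let $\theta=\delta/3$. A $(1+\rho)$-approximate solution can be found from $\theta$-responses of all nests to $O(\Lambda)$ targets $z=e^\zeta$, where each $\zeta$ is a rational of $O(\Lambda)$ bits. The additional time is $mn\Lambda^{O(1)}$.*

*Proof.* We have $(1+\theta)/(1-\theta)\le e^\delta$. Suppose that $z\le e^{-\delta}Z^*$. Summing (4) over the nests at the solution of Proposition 1 gives
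$$\sum_i\hat V_i\big[(1+\theta)\hat R_i-(1-\theta)z\big]\ \ge\ (1-\theta)Z^*\Big(1+\sum_iV_i^*\Big)-(1+\theta)z\sum_iV_i^*\ \ge\ (1-\theta)z.$$
Hence the responses together earn $\hat\Pi\ge e^{-\delta}z$.

For $\zeta\in\delta\mathbb Z$, compute the responses and estimate $\log\hat\Pi$ within $\delta$. Accept $\zeta$ if the estimate is at least $\zeta-2\delta$. Every $\zeta\le\log Z^*-\delta$ is accepted, and acceptance implies $\log\hat\Pi\ge\zeta-3\delta$.

Offering all products at their upper bounds shows that $\log Z^*\ge-2^{O(\Lambda)}$, and clearly $Z^*\le U$. We can therefore start a bisection with an accepted lower end and a rejected upper end. After $O(\Lambda)$ steps, it finds an accepted $\zeta$ for which $\zeta+\delta$ is rejected. Then $\log Z^*<\zeta+2\delta$, so the responses to $e^\zeta$ satisfy $Z^*\le e^{5\delta}\hat\Pi\le(1+\rho)\hat\Pi$. □

## 5 Response Construction

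In this section, we cover the curve of a nest by nearly linearly many arcs. On each arc, a response can be found from the roots of polynomials of degree $O(\Lambda)$.

### 5.1 Properties of Exponential Sums

A *term* is a function $q(\lambda)e^{\ell(\lambda)}\mathbf 1(\lambda\in J)$ with the following properties:

- $J=[a,a')$ is contained in $[0,U)$;
- $q$ and $\ell$ are affine, and all data are rationals of $O(b)$ bits;
- $2^{-b}\le q\le2^b$ on $J$, and the slope of $\ell$ lies in $[-2^b,0]$.

Along $x(\lambda)$, each of $W$ and $T$ is a sum of at most $3n+1$ terms. For $T$, we omit products with $u_j=0$ and note that $p_j(\lambda)\ge\min\{\eta_j,u_j\}\ge2^{-b}$ for the others.

**Lemma 3 (Compression).** *Let $H$ be a sum of $r\le3n+1$ terms and let $\varepsilon=2^{-O(\Lambda)}\le1/2$. In time $n\Lambda^{O(1)}$, we can partition $[0,U)$ into intervals $[a,a')$ on which the set of active terms is constant. On each interval where $H\ne0$, we also obtain an affine function $M$ and a polynomial $A$ of degree $O(\Lambda)$, with rational coefficients of $\Lambda^{O(1)}$ bits, such that*
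$$|e^MA/H-1|\le\varepsilon,\qquad 2^{-b-1}\le A\le r2^{b+1}.$$

*Proof.* For an interval $I$, let $3I$ be the concentric interval of triple length. Expand an entire function $f$ in the affine coordinate that maps $I$ onto $[-1,1]$, and let $\|f\|_I$ be the sum of the absolute values of the coefficients.

This norm bounds $|f|$ on $I$ and is submultiplicative. It does not increase when the series is truncated. Nor does it increase when $I$ shrinks, because the old coordinate is then $c+c't$ with $|c|+|c'|\le1$. For affine $q$ and $\ell$, we have $\|q\|_I=\sup_I|q|$ and $\|e^\ell\|_I=\sup_Ie^\ell$. Finally, the part of $f$ beyond degree $D$ has norm at most $3^{-D}\|f\|_{3I}$.

*The partition.* Place the terms at the leaves of a balanced binary tree. For the group of terms below a node, let $M$ be the upper envelope of their segments $\ell|_J$. Cut $[0,U)$ at the ends of these segments and at the vertices of $M$. On each resulting interval $K$, every active difference $\ell-M$ is affine and nonpositive, with slope at most $2^b$ in absolute value.

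Cut $K$ again at distances $2^{-t}|K|$ from both ends, for $t=1,\dots,2b$. Each part $I$ satisfies $3I\subseteq\bar K$ or $|I|\le2^{-b}$. In either case, the affine extension of $\ell-M$ is at most one on $3I$. Thus the sum $A^\circ=\sum q\,e^{\ell-M}$ over the active terms of the group satisfies
$$\|A^\circ\|_{3I}\le9r2^b.\tag{5}$$
Finally, add all cut points of the two child groups. This only shrinks intervals, so (5) persists. Cut points accumulate additively over the tree. By (F1), all groups together have $O(br\log^3 2r)$ intervals, and every endpoint has $O(b)$ bits.

*The polynomials.* On an interval $I$ of a parent group,
$$A^\circ=e^{M_1-M}A_1^\circ+e^{M_2-M}A_2^\circ,$$
where the subscripts refer to the children and a child with no active term is omitted. Both multipliers have norm at most one on $I$. Substitute the children's polynomials, truncate at degree $D$, and round the coefficients with total error at most $2^{-D}$. At a leaf, simply use $A=q$. This takes time polynomial in $D$ and $\Lambda$ per interval.

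By (5), the error of the parent in norm is at most the sum of the children's errors plus $10r2^{b-D}$. The error at the root is therefore at most $10r^22^{b-D}$. Since $2^{-b}\le A^\circ\le r2^b$, some $D=O(\Lambda)$ gives both inequalities. □

### 5.2 Properties of Candidate Points

The factor $e^M$ can vary enormously over one interval. This does no harm, because it cancels from the first order condition.

**Lemma 4 (Responses).** *If $\theta=2^{-O(\Lambda)}$ and $\zeta$ is a rational of $O(\Lambda)$ bits, then a $\theta$-response to $z=e^\zeta$ can be computed in time $n\Lambda^{O(1)}$.*

*Proof.* Let $\varepsilon$ be a sufficiently small constant multiple of $\theta$. Apply Lemma 3 to $W$ and $T$ and overlay the partitions. The assortment is constant on each interval. We keep that assortment at the right endpoint, so that all estimates extend to the closed interval. In the joint problem, we make the empty decision a candidate and ignore intervals where $W=0$.

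On a remaining interval, we have approximations $\tilde W=e^MA$ and $\tilde T=e^NB$, unless $T=0$. Put $\tilde V=\tilde W^\gamma$, $\tilde R=\tilde T/\tilde W$ and $\ell=N-M-\zeta$. Then $\tilde R/z=e^\ell B/A$ and $|\log(B/A)|=O(\Lambda)$. For a sufficiently large integer $K=O(\Lambda)$, split the interval into at most three closed parts and define $\tilde h$ as follows.

- Where $\ell\ge K$, we have $z\le\varepsilon\tilde R$. Set $\tilde h=\tilde V\tilde R$.
- Where $\ell\le-K$, or if $T=0$, we have $\tilde R\le\varepsilon z$. Set $\tilde h=-z\tilde V$.
- Where $|\ell|\le K$, a Taylor polynomial $E$ of degree $O(\Lambda)$ approximates $e^\ell$ with relative error $\varepsilon$. Set $\tilde h=z\tilde V(EB/A-1)$.

In every case $|\tilde h-h|=O(\varepsilon)\mu$. Moreover, $\tilde h=e^LA^{\gamma-1}Q$ for an affine function $L$ and a polynomial $Q$, both rational. The derivative of $\tilde h$ therefore has the sign of
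$$L'AQ+(\gamma-1)A'Q+AQ',\tag{6}$$
a polynomial of degree $O(\Lambda)$ with coefficients of $\Lambda^{O(1)}$ bits.

The candidates from a part are its endpoints and, if (6) is not identically zero, a rational point of the part within $\varepsilon2^{-b-1}$ of each root of (6) in the part. By (F2), finding all candidates takes time $n\Lambda^{O(1)}$.

Fix $\lambda$ in a part. Some maximizer $\lambda^\circ$ of $\tilde h$ on that part lies within $\varepsilon2^{-b-1}$ of a candidate $\hat\lambda$. The functions $\log W$ and, if $T\ne0$, $\log T$ are $2^{b+1}$-Lipschitz there. So $V$ and $VR$ change by factors $1+O(\varepsilon)$ between $\lambda^\circ$ and $\hat\lambda$. By the choice of $\varepsilon$,
$$h(\lambda)-\tfrac\theta2\mu(\lambda)\le\tilde h(\lambda)\le\tilde h(\lambda^\circ)\le h(\hat\lambda)+\tfrac\theta2\mu(\hat\lambda).$$
Give each candidate a floating point score in $[h+\theta\mu/2,\ h+\theta\mu]$. This requires only $VR$ and $zV$ to relative error $\varepsilon$. A candidate with the highest score satisfies (4). □

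### 5.3 Approximation Method

The complete method has three steps.

STEP 1. In each nest, compress $W$ and $T$ by Lemma 3.

STEP 2. Run the bisection of Proposition 2. For each target, obtain the response of each nest from the polynomials (6).

STEP 3. Return the responses to the final accepted target.

Proposition 2 calls Lemma 4 a total of $O(m\Lambda)$ times, which proves our first main result.

**Theorem 5 (Two Levels).** *For the pricing problem and the joint problem of Section 2, and any $\rho\in(0,1]$, a deterministic algorithm finds a feasible solution with rational prices and $(1+\rho)\Pi\ge Z^*$ in $mn\,(b+\log(2mn/\rho))^{O(1)}$ bit operations.*

## 6 Joint Assortment Offering and Pricing with Multiple Levels

We now let the products be the leaves of a rooted tree with $\nu$ nodes and depth $d$. The standard model has $d=2$. An offered leaf has $V_j=w_j$ and $R_j=p_j$, and any other leaf has $V_j=0$. An internal node $v$ with children $c$ has
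$$W_v=\sum_cV_c,\qquad R_v=\frac{\sum_cV_cR_c}{W_v},\qquad V_v=W_v^{\gamma_v},$$
where $\gamma_v\in(0,1]$. The revenue is (1), with sums over the children of the root. There are no no-purchase weights inside the nests.

Each internal node may have a limit $k_v\ge1$ on the number of its children whose subtrees contain an offered product. For a nest of products, this is the usual cardinality constraint.

### 6.1 Fixed Point Representation

Over the feasible decisions below $v$, define
$$F_v(z)=\max V_v(R_v-z),\qquad G_v(z)=\max W_v(R_v-z).$$
Both functions are nonincreasing. They are nonnegative because the empty assortment is feasible. Consequently, $G_v(z)$ is the sum of the $k_v$ largest values $F_c(z)$. As in (2), $G_{\rm root}(Z^*)=Z^*$.

We write $f_v=\log F_v$ and $g_v=\log G_v$, allowing the value $-\infty$. If $\gamma_v=1$, then $f_v=g_v$. Otherwise, put $\kappa_v(t)=(1-\gamma_v)\log t+\log C_{\gamma_v}$.

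**Proposition 6 (Recursion).** *If $\gamma_v<1$, then for every real $z$,*
$$f_v(z)=\max_{\lambda>z}\{\gamma_vg_v(\lambda)+\kappa_v(\lambda-z)\}.\tag{7}$$

*Proof.* If $G_v(\lambda)>0$, apply (3) to a decision that attains it. This shows that the left side is at least the right side. If $F_v(z)>0$, take a decision that attains it and put $\lambda=\gamma_vz+(1-\gamma_v)R_v$. Equality in (3) gives the reverse inequality. □

A product with $u_j=0$ has $F_j=0$ on $[0,\infty)$. By the recursion, deleting it changes neither $G_{\rm root}$ on $[0,\infty)$ nor $Z^*$. We delete all such products.

### 6.2 Table Construction

Fix a power of two $\varepsilon=2^{-\Theta(\Lambda)}\le2^{-b}$. A *cell* is an interval $(t\varepsilon,(t+1)\varepsilon]$ with $t\in\mathbb Z$.

A *table* is a function on $(-1,U]$ whose domain is divided into *pieces*, each a union of consecutive cells. On each piece, it is either $-\infty$ or a polynomial of degree $O(\Lambda)$. In the coordinate that maps the piece onto $(-1,1]$, the coefficients are dyadic and have $O(\Lambda)$ bits.

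A table $\tilde\phi$ *summarizes* a function $\phi$ with tolerance $\tau$ if
$$|\tilde\phi(z)-\phi(z')|\le\tau\qquad\text{for all }z,$$
where two values $-\infty$ count as equal. Here $z'=z$, except on marked pieces that consist of one cell, where $z'$ is the right endpoint of the cell. The tolerance is $\varepsilon$ unless stated otherwise.

**Lemma 7 (Tables for Semialgebraic Functions).** *Let $I\subseteq(-1,U]$ be a union of consecutive cells, and let $|\phi|\le2^{O(\Lambda)}$ on $I$. Suppose that the graph of $\phi$ is defined by a formula of size at most $s$, where $s\ge\Lambda$, with a fixed number of variables. In time $s^{O(1)}$, we can summarize $\phi$ on $I$ with tolerance $\varepsilon/2$ by a table with $s^{O(1)}$ pieces.*

The proof is in Appendix A.1. The degrees and coefficient lengths of the output do not depend on $s$, so they do not grow as we move up the tree.

Working from the leaves to the root, we compute the following tables.

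(a) At a leaf, let $\bar u_j$ be the largest multiple of $\varepsilon$ not exceeding $u_j-\varepsilon$. The table $\tilde f_j$ summarizes the function that equals $f_j$ up to $\bar u_j$ and $-\infty$ afterwards.

(b) At an internal node, $\tilde g_v$ summarizes the logarithm of the sum of the $k_v$ largest values $e^{\tilde f_c(z)}$.

(c) At an internal node other than the root, $\tilde f_v=\tilde g_v$ if $\gamma_v=1$. Otherwise $\tilde f_v$ summarizes
$$\phi(z)=\sup_{z+\varepsilon\le\lambda\le U}\{\gamma_v\tilde g_v(\lambda)+\kappa_v(\lambda-z)\}.\tag{8}$$

**Lemma 8 (Table Construction).** *All these tables can be computed in time $(\nu\Lambda)^{O(d)}$.*

*Proof.* Finite values at the leaves have magnitude $2^{O(\Lambda)}$, and each operation increases the magnitude by $O(\Lambda)$. The bound in Lemma 7 therefore holds throughout. On $[2^{-O(\Lambda)},2^{O(\Lambda)}]$, we replace the logarithm by Taylor polynomials between consecutive powers of two. This gives error at most $\varepsilon/8$ with a formula of size $\Lambda^{O(1)}$. The constants $\log C_{\gamma_v}$ are rounded to the same accuracy.

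*Operation (a).* For $z\le\bar u_j$, we have $f_j(z)=\alpha_j-\beta_jp_j(z)+\log(p_j(z)-z)$ and $p_j(z)-z\ge\varepsilon$. Lemma 7 gives $\Lambda^{O(1)}$ pieces.

*Operation (b).* Overlay the children's tables. On one resulting interval, let $P_c$ be their finite polynomials. If there are none, the value is $-\infty$. Put $K=\lceil\log(16\nu/\varepsilon)\rceil$. Mark every cell containing a root of a nonzero polynomial $P_c-P_{c'}$ or $P_c-P_{c'}+K$, and evaluate the function at its right endpoint.

On each remaining interval, the order of the $P_c$ is fixed. Let $P_1$ be the largest. The function is $P_1+\log\sum e^{P_c-P_1}$, summed over a fixed set of children, and the sum lies in $[1,\nu]$. Drop the summands with $P_c-P_1<-K$. Replace the other exponentials by Taylor polynomials of degree $O(\Lambda)$ in $P_c-P_1$, and replace the logarithm as above. The total error can be kept below $\varepsilon/2$, and Lemma 7 applies. The number of pieces grows by a factor $(\nu\Lambda)^{O(1)}$.

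*Operation (c).* Number the finite pieces of $\tilde g_v$ as $1,\dots,r$ from left to right. Let $\phi_t$ be the supremum in (8) restricted to piece $t$. Extend $\kappa_v|_{[\varepsilon,\infty)}$ by $-\infty$, which leaves it concave. If $\lambda_1<\lambda_2$ and $z_1<z_2$, then $\lambda_1-z_1$ and $\lambda_2-z_2$ lie between $\lambda_1-z_2$ and $\lambda_2-z_1$, and the two pairs have the same sum. Taking suprema gives
$$\phi_s(z_1)+\phi_t(z_2)\ge\phi_s(z_2)+\phi_t(z_1)\qquad(s<t,\ z_1<z_2).\tag{9}$$

The set where $\phi$ is finite is a union of consecutive cells. Start with this interval and the index range $[1,r]$. Given an interval with range $[t_1,t_2]$, split it at a middle cell boundary $z_0$. Using (F3), find an index $t$ whose value $\phi_t(z_0)$ is within $\varepsilon'$ of the best in the range. Give the left half the range $[t_1,t]$ and the right half the range $[t,t_2]$.

By (9), this restriction lowers the maximum by at most $\varepsilon'$ at any point. Stop when the range has one index or the interval has one cell. The recursion has depth $O(\Lambda)$, so a suitable $\varepsilon'=\Theta(\varepsilon/\Lambda)$ keeps the total loss below $\varepsilon/4$.

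At each depth, the differences $t_2-t_1$ sum to less than $r$, so fewer than $r$ intervals are split. There are thus $O(r\Lambda)$ final intervals. A single cell is marked and evaluated at its right endpoint. On any other final interval, we apply Lemma 7 to the one remaining $\phi_t$. After replacing the logarithm, this supremum is defined by a formula of size $\Lambda^{O(1)}$ with a fixed number of variables. The number of pieces grows by a factor $\Lambda^{O(1)}$.

Each level therefore multiplies the largest table size by $(\nu\Lambda)^{O(1)}$. The work is polynomial in $\nu$, $\Lambda$ and the table sizes. □

### 6.3 Approximation Method

We use the root table to locate $Z^*$, and then descend the tree to recover a solution.

**Theorem 9 (Multiple Levels).** *For the joint problem of this section, including the limits $k_v$, a deterministic algorithm finds a feasible solution with $(1+\rho)\Pi\ge Z^*$ in $(\nu\Lambda)^{O(d)}$ bit operations.*

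*Proof.* We say that $\tilde f_v$ has *loss* $\delta$ if it has the following two properties.

(i) For all $z\in(-1,U]$, we have $\tilde f_v(z)\ge f_v(z+\delta)-\delta$.

(ii) For dyadic $z$, we can construct a decision with $V_v(R_v-z)\ge\exp(\tilde f_v(z)-\delta)$, in which each offered product has price $p_j(y)$ for some $y\ge z$.

Loss is defined in the same way for $\tilde g_v$, with $g_v$ and $W_v$. Where a table equals $-\infty$, the empty decision satisfies (ii). Since $z\le z'\le z+\varepsilon$, passing from a function to its summary adds at most $\varepsilon$ to the loss. For (ii), we use the decision constructed at $z'$.

At a leaf, $z>\bar u_j$ implies $f_j(z+2\varepsilon)=-\infty$, so $\tilde f_j$ has loss $3\varepsilon$. In (b), we combine the decisions of the $k_v$ best children, so only the summary adds loss.

In (c), suppose that $\tilde g_v$ has loss $\delta$. For (i), assume that $f_v(z+\delta+\varepsilon)$ is finite, and let $\lambda_1<U$ attain (7) at that point. Then $\lambda_1-\delta$ is feasible in (8), which gives $\phi(z)\ge f_v(z+\delta+\varepsilon)-\delta$. For (ii), choose $\lambda$ within $\varepsilon$ of optimal value in (8), construct the decision for $\tilde g_v$ at $\lambda$, and apply (3). Including the summary, $\tilde f_v$ has loss $\delta+2\varepsilon$.

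This $\lambda$ can be found efficiently. On a piece with polynomial $P$, the objective in (8) is $2^{O(\Lambda)}$-Lipschitz, and its stationary points are roots of $\gamma_v(\lambda-z)P'(\lambda)+1-\gamma_v$. By (F2), it suffices to test feasible points near these roots and the endpoints. One dyadic grid of mesh $2^{-O(\Lambda)}$ serves at all levels.

It follows that the root table $\tilde g$ has loss $\delta=3(d+1)\varepsilon$. With $G=G_{\rm root}$, we obtain, for dyadic $z$,
$$e^{-\delta}G(z+\delta)\le e^{\tilde g(z)}\le e^\delta G(z).$$
Recall that $G$ is nonincreasing and $G(Z^*)=Z^*\le U$. Hence $e^{\tilde g(z)}>z+\varepsilon$ if $z<Z^*-3\delta U$, and $e^{\tilde g(z)}<z-\varepsilon$ if $z>Z^*+3\delta U$. Bisection over multiples of $\varepsilon$ therefore locates $Z^*$ within $4\delta U$. Subtracting $5\delta U$ gives a point
$$z\in[Z^*-\tau,\ Z^*-\delta],\qquad\tau=9\delta U.$$
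We take $\varepsilon$ small enough that $\tau\le2^{-b-1}$.

The decision from (ii) at this point satisfies
$$\sum_cV_c(R_c-z)\ge e^{-2\delta}G(z+\delta)\ge e^{-2\delta}Z^*.$$
Each offered price is at least $\min\{u_j,\eta_j-\tau\}\ge2^{-b-1}$. Thus $R_c-z\le(1+2^{b+1}\tau)R_c-Z^*$ whenever $V_c>0$. Substituting and rearranging gives
$$e^{2\delta}(1+2^{b+1}\tau)\,\Pi\ge Z^*.$$
For a suitable $\varepsilon=2^{-\Theta(\Lambda)}$, the factor on the left is at most $1+\rho$. Lemma 8 gives the running time. □

## 7 Pricing with Multiple Levels

We keep the tree model of Section 6, drop the limits $k_v$, and require every product to be offered. Without price upper bounds, a very high price substitutes for removing a product. This leads to the following consequence of Theorem 9, proved in Appendix A.2.

**Corollary 10 (Lower Bounds Only).** *If the only constraints are $p_j\ge l_j\ge0$, then the pricing problem can be solved within a factor $1+\rho$ of its supremum in time $(\nu\Lambda)^{O(d)}$.*

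With upper bounds, the seller may be forced to keep a nest whose contribution $V(R-Z^*)$ is negative, and (7) no longer applies. The next theorem shows that this obstacle cannot be avoided.

**Theorem 11 (Hardness with Three Levels).** *Unless P = NP, no algorithm finds a $(1+\rho)$-approximate solution to the pricing problem with $d=3$ in time polynomial in the input length and $\log(1/\rho)$. This holds even if every $\beta_j=1$, every $\gamma_v=1/2$, and all price bounds lie in $[1,100]$.*

*Proof.* The NP-complete Partition problem asks whether some subset of the positive integers $c_1,\dots,c_r$ sums to half of their total $C$. Put $a_i=c_i/C$. We first build an instance with real parameters and round them at the end. A fixed price means $l_j=u_j$, and such a product can be given any weight through $\alpha_j$.

For each $i$, create a subnest with two products. The first has fixed price $100$ and weight $a_i^2$. The second has weight $a_i^2e^{50-p_i}$, with $p_i\in[50-\log8,\,50-\log3]$. Let $s_i=\sqrt{1+e^{50-p_i}}$, which ranges over $[2,3]$. Then $V_i=a_is_i$ and $V_iR_i=a_i\psi(s_i)$, where
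$$\psi(s)=50s+\frac{50}s-\Big(s-\frac1s\Big)\log(s^2-1).$$
On $[2,3]$,
$$\psi''(s)=\frac{100+2\log(s^2-1)}{s^3}-\frac{2(s^2+1)}{s(s^2-1)}\ge\frac{100}{27}-\frac53>2.$$
Let $\xi s+\xi_0$ be the chord of $\psi$ over $[2,3]$, so that $\xi\approx37.77$ and $\xi_0\approx47.81$. The total shortfall from the chord satisfies
$$D:=\sum_ia_i\big(\xi s_i+\xi_0-\psi(s_i)\big)\ \ge\ \sum_ia_i(s_i-2)(3-s_i),$$
and $D=0$ when every $s_i$ is $2$ or $3$.

Place these subnests in one nest. Add a further subnest that holds a single product with fixed price $1$ and weight $9/4$. With $X=\sum_ia_is_i$, the nest has
$$V=Y:=\sqrt{X+3/2},\qquad VR=\frac{\xi Y^2-\omega-D}{Y},\qquad\omega:=\tfrac32\xi-\xi_0-\tfrac32\approx7.34.$$
Put $z_0=\xi+\omega/4\approx39.60$. The root has one other nest, with one subnest and one product. That product has weight $1$ and fixed price $2z_0+\omega\approx86.55$. Substituting into (1) gives
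$$z_0-\Pi=\frac{\omega(Y-2)^2/4+D}{Y(2+Y)}\ \ge\ \frac{(Y-2)^2+D}{9}.\tag{10}$$

If a partition exists, set $s_i=3$ on one side and $s_i=2$ on the other. Then $X=5/2$, $Y=2$ and $D=0$, so $Z^*=z_0$.

Suppose that no partition exists, and let $t=\sum_ia_i\min\{s_i-2,3-s_i\}$. Then $D\ge t/2$. Rounding each $s_i$ to the nearer endpoint shows that $|X-5/2|\ge1/(2C)-t$. If $t\ge1/(4C)$, then $D\ge1/(8C)$. Otherwise $|Y-2|=|X-5/2|/(Y+2)\ge1/(20C)$. In both cases, (10) gives $\Pi\le z_0-1/(3600C^2)$.

Finally, round the intercepts $\alpha_j$ and the noninteger price bounds to dyadic numbers within $\varepsilon$. Every feasible price vector of either instance is within $\varepsilon$ of one for the other. Between such vectors, each $\log V_v$ and $\log W_v$ changes by at most $2\varepsilon$. Purchase probabilities thus change by factors $e^{O(\varepsilon)}$, and $Z^*$ changes by $O(\varepsilon)$.

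Take $\varepsilon$ and $\rho$ to be sufficiently small constant multiples of $C^{-2}$. Every parameter then has $O(\log 2C)$ bits, and $\log(1/\rho)=O(\log 2C)$. Evaluating the revenue of a $(1+\rho)$-approximate solution decides Partition. □

## 8 Conclusions

In the standard nested logit model, price bounds do not prevent optimization to high accuracy in nearly linear time. In deeper trees, the answer depends on whether products can be withdrawn or priced out of the market. If they can, every fixed depth is tractable. If they cannot, depth three is already hard.

Our results concern worst-case complexity. We have neither optimized the exponents of $\Lambda$ nor tested the methods numerically. Theorem 11 does not exclude running times polynomial in $1/\rho$. We leave open whether the joint problem can be solved in time polynomial in the input length and $\log(1/\rho)$ when the depth is part of the input.

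## A Appendix: Omitted Results

### A.1 Proof of Lemma 7

Choose $k=O(\Lambda)$ such that $|\phi|\le2^k$ and $\varepsilon\ge2^{-k}$. Choose $D=O(k)$ such that $2^{k+2}/(D+1)!\le\varepsilon_0$, where $\varepsilon_0=\varepsilon2^{-D-5}$.

*Singular points.* By (F3), the graph of $\phi$ has a quantifier-free description of size $s^{O(1)}$. The graph has empty interior, so it lies in the zero set of the product of the nonzero polynomials in this description. Let $H(z,y)$ be the square-free part of that product, with integer coefficients. It has positive degree in $y$. The resultant of $H$ and $\partial_yH$ with respect to $y$ is a nonzero polynomial in $z$. It vanishes wherever the leading coefficient of $H(z,\cdot)$ vanishes or two roots coincide.

Let $\mathcal X$ consist of the real parts of the complex roots of the resultant, the endpoints of $I$, and the discontinuities of $\phi$. A semialgebraic function of one variable has finitely many discontinuities. So $\mathcal X$ is finite, and it is defined by a formula of size $s^{O(1)}$ with a fixed number of variables. By (F3), it has $s^{O(1)}$ points, and we can test whether it meets a rational interval.

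Take the maximal dyadic intervals $J\subseteq I$ of length at least $\varepsilon$ for which the closure of $3J$ avoids $\mathcal X$. At each of the $O(\Lambda)$ scales, only $O(|\mathcal X|)$ dyadic intervals meeting $I$ fail this condition. We therefore obtain $s^{O(1)}$ intervals $J$ and $s^{O(1)}$ leftover cells.

*Approximation of high degree.* On the complex disc with diameter $3J$, the roots of $H(z,\cdot)$ are distinct holomorphic functions. By continuity, $\phi$ agrees with one of them on $J$.

On the concentric disc with diameter $2J$, every root of the leading coefficient is at distance at least $\varepsilon/2$. That coefficient is an integer polynomial, so its modulus there is at least $2^{-s^{O(1)}}$. The other coefficients have modulus at most $2^{s^{O(1)}}$. Cauchy's root bound now bounds the branch by $2^{s^{O(1)}}$ on this disc. Its Taylor polynomial $P$ of some degree $N=s^{O(1)}$ is therefore within $\varepsilon_0$ of $\phi$ on $J$.

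*Reduction of the degree.* We have $|P|\le2^{k+1}$ on $J$. Markov's inequality for polynomials gives $|P^{(t)}|\le(2N^2/|J|)^t\,2^{k+1}$ there. Split $J$ into $O(N^2)$ equal dyadic parts of length at most $|J|/N^2$. If these would be shorter than a cell, treat the $O(N^2)$ cells of $J$ as leftover cells instead.

On a part, the $t$th Taylor term of $P$ about the midpoint is at most $2^{k+1}/t!$ in modulus. Hence some polynomial of degree $D$ is within $2\varepsilon_0$ of $\phi$ on that part.

*Computation.* By bisection and (F3), evaluate $\phi$ within $\varepsilon_0$ at $D+1$ equally spaced points of each closed part, and interpolate. Interpolation at these points has norm at most $2^D$, because the $t$th Lagrange polynomial is bounded by $\binom Dt$. The error is thus at most $(3\cdot2^D+2)\varepsilon_0\le\varepsilon/4$. In the local coordinate, the coefficients have magnitude $2^{O(k)}$. Rounding them to $O(k)$ bits adds at most $\varepsilon/4$.

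Finally, mark each leftover cell and assign it the value of $\phi$ at its right endpoint, computed within $\varepsilon/2$. □

### A.2 Proof of Corollary 10

Put $L=2^{2b}$ and $E=2^{bd}$, so that $L\ge\max\{l_j,\alpha_j/\beta_j\}$ for all $j$. Consider the joint problem with any common upper bound $u\ge L$, and let $Z^*$ be its value.

Construct an optimal solution from the top down. Each child of the root receives the argument $Z^*$. A node with argument $z_v$ is left empty if $F_v(z_v)=0$. Otherwise, an internal node passes to its children a maximizer $\lambda_v$ of (7), or $\lambda_v=z_v$ if $\gamma_v=1$, and a leaf charges $p_j(z_j)$. By (3) and (7), every node in use attains $F_v(z_v)$. Equality in (3) then forces $\lambda_v=\gamma_vz_v+(1-\gamma_v)R_v$.

We claim that a node in use at height $t$ satisfies
$$R_v\le\max\{z_v,L\}+2^{b(t+1)}.$$
This is clear at a leaf. At an internal node, induction gives $R_v\le\max\{\lambda_v,L\}+2^{bt}$. If $\lambda_v\le L$, the claim follows. Otherwise $\gamma_v(R_v-z_v)=R_v-\lambda_v\le2^{bt}$, and the claim follows from $\gamma_v\ge2^{-b}$.

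If $Z^*\ge L$, every offered price exceeds $L$, so every weight is at most one. Then $Z^*=\sum_cV_c(R_c-Z^*)\le\nu E$. Hence $Z^*\le L+\nu E$ in all cases. Since $\lambda_v\le R_v$, the claim shows that all offered prices are at most $\bar u=L+(\nu+d)E$.

This bound does not depend on $u$. The joint problem with upper bound $\bar u$ therefore has value at least the supremum of the pricing problem. Its parameters have $O(d\Lambda)$ bits, so Theorem 9 solves it to a factor $1+\rho/4$ in time $(\nu\Lambda)^{O(d)}$.

Now offer each omitted product at price $P=2^{\lceil cd\Lambda\rceil}$, where $c$ is a large constant. Every node already in use has $\log V_v$ and $\log W_v$ at least $-2^{O(d\Lambda)}$. By induction on height, a subtree consisting of restored products has
$$\log V\le\log\nu-2^{-bd}(2^{-b}P-2^b).$$
For large $c$, restoring the products therefore increases each previously positive $W_v$ by a factor of at most $e^{\rho/(4d)}$.

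The purchase probability of a product is a product of at most $d$ ratios $V_c/W_v$, with $1+W_v$ in place of $W_v$ at the root. No numerator decreases. So the revenue falls by a factor of at most $e^{\rho/4}$, and $(1+\rho/4)e^{\rho/4}\le1+\rho$. □
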